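# Optimal Sure Screening for High-Dimensional Latent Class Analysis with Overlapping Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a latent class analysis (LCA), features act on the response only through unobserved classes, so screening becomes harder as the classes overlap. We determine how much harder. For $Q$ Gaussian classes at separation $\Delta$, and under a stated sparsity bound, the weakest signal that permits sure screening has order $\Delta^{-(2Q-2)}\sqrt{\log p/n}$. With a common covariance matrix, the order is $\Delta^{-(Q-1)}\sqrt{\log p/n}$. One procedure attains both thresholds by solving polynomially many convex programs. It needs no initial value, no concavity of the likelihood, and no knowledge of $\Delta$ or of the feature distribution. It succeeds even where the model coefficients cannot be estimated consistently. When the separation is fixed, a simpler version selects the relevant features of every class exactly at signal strength $\sqrt{\log p/n}$.

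*Key words and phrases:* Barycentric spanner, feature screening, latent class analysis, minimax threshold, sure joint screening.

## 1. Introduction

Many populations consist of subgroups that are never observed directly. An LCA describes them by a finite mixture whose weights depend on the features of each subject. When the number of features $p$ far exceeds the sample size, the first task is to find a short list that contains all the relevant ones. This is the sure screening property of Fan and Lv (2008).

Dong, Li, Xu, and Tang (2023) established this property for their hybrid hard-soft EM procedure (HHS-EM). With sparsity bound $\kappa$, their Theorem 1 requires every nonzero coefficient to be of larger order than $\kappa\sqrt{\log p/n}$. It also assumes that the mixture log-likelihood is concave on a given domain, with restricted curvature bounded away from zero. Screening is then deduced from consistent estimation of all the parameters.

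Related work treats neighboring models. Jing, Khalili, and Xu (2025) developed joint screening for mixtures of regressions, in which the features enter the class means. Nguyen, Nguyen, and Ho (2023) obtained estimation rates for softmax gates in fixed dimension. Song et al. (2020) obtained optimal $\ell_2$ rates for sparse logistic regression with noisy labels and known noise rates. Neykov, Lin, and Liu (2016) recovered the support of a single-index model with unknown link and Gaussian features. We know of no result that gives the optimal dependence of screening in an LCA on the overlap of the classes.

This paper improves Theorem 1 of Dong et al. (2023) in three ways. First, it removes the factor $\kappa$ from the signal condition, together with the assumptions on the likelihood and the initial value. Second, it lets the classes merge as $n$ grows and gives the resulting threshold, with a matching lower bound. Third, it covers a regime in which consistent estimation is impossible. The guarantees concern a new procedure, and our conditions on the features differ from theirs, as discussed in Section 3.

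The procedure fits many candidate sets of surrogate class labels. One of these is nearly unbiased, but the data may not reveal which. The main new step shows that this need not be decided: some $Q-1$ candidates account for all the plausible ones, and the union of their supports contains every relevant feature. Several ingredients are borrowed. Unbiased surrogate labels appear in Bolck, Croon, and Hagenaars (2004) and Song et al. (2020). Each fit is a group version of the multi-stage relaxation of Zhang (2013). Comparing candidates through finitely many tests goes back to Yatracos (1985), and barycentric spanners are taken from Awerbuch and Kleinberg (2008).

Section 2 describes the procedure, Section 3 states its properties, and Section 4 concludes. All proofs are in the Supplementary Material that follows. The paper contains no numerical study.

## 2. Spanner feature screening

### 2.1 Model setup and notation

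We observe $2n$ independent copies of $(x,y)$, split into two halves of size $n$. Here $x=(x_0,x_1,\dots,x_p)^\top$ with $x_0=1$. For $\eta\in\mathbb R^{Q-1}$, let
$$\Lambda(\eta)=\log\Big(1+\sum_{m<Q}e^{\eta_m}\Big),\qquad \pi=(\pi_1,\dots,\pi_{Q-1})^\top=\nabla\Lambda,\qquad \pi_Q=1-\sum_{m<Q}\pi_m .$$
The model is
$$y\mid x\ \sim\ \sum_{m=1}^Q\pi_m(B^{*\top}x)\,P_m, \tag{2.1}$$
where $Q\ge2$ is known and the class distributions $P_m$ are unknown. We write $\pi^*=\pi(B^{*\top}x)$.

The rows of a $(p+1)\times(Q-1)$ matrix $B$ are denoted by $b_0,\dots,b_p$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Define
$$s_m^*=\{j\ge1:B^*_{jm}\ne0\},\qquad S=\bigcup_m s_m^*,\qquad \bar S=S\cup\{0\},\qquad \beta_{\min}=\min_{j\in S}\|b_j^*\|.$$
An integer $\kappa\ge\max(1,|S|)$ is given. The goal is a short list $\hat S$ that contains every $s_m^*$.

Fix a map $h$ from the response space to $\mathbb R^D$ with $\sup_y\|h(y)\|\le1$. Let $M$ be the $D\times Q$ matrix with columns $\int h\,dP_m$, and put
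$$\delta=\min_{\|\alpha\|=1}\|M\alpha\|\le 1 .$$
For Gaussian classes on $\mathbb R^d$, the coordinates of $h$ are the monomials of degree at most $2Q-2$, multiplied by $e^{-\|y\|^2/2}$ and a normalizing constant. For a categorical response, they can be the category indicators.

### 2.2 Feature screening in an LCA

A $(Q-1)\times D$ matrix $W$ defines surrogate labels $z_W=Wh(y)$. Let $J=(I_{Q-1},0)$. If $WM=J$, then $E(z_W\mid x)=\pi^*$. Because $M$ is unknown, we take as *candidates* all $W$ with entries in $n^{-1}\mathbb Z$ and $1/2\le\|W\|\le\sqrt n$. On the first half of the data, define
$$L_W(B)=\frac1n\sum_i\{\Lambda(B^\top x_i)-z_{W,i}^\top B^\top x_i\},\qquad \lambda_W=\|W\|\sqrt{\log p/n}.$$
The loss $L_W$ is convex. Starting from $T^{(0)}=\emptyset$, we alternate a soft step and a hard step:
$$B^{(t)}\in\arg\min_{\|B\|\le2K}\Big\{L_W(B)+A_1\lambda_W\sum_{j\ge1,\ j\notin T^{(t-1)}}\|b_j\|\Big\},\qquad T^{(t)}=\{j\ge1:\|b_j^{(t)}\|>A_2\lambda_W\}. \tag{2.2}$$
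Here $K$ bounds $\|B^*\|$, and $A_1,A_2$ are tuning constants. We stop after $\lfloor\log_2\kappa\rfloor+2$ iterations. Let $T_W$ be the last set, and let $B_W$ be the last matrix with its rows outside $T_W\cup\{0\}$ set to zero. Candidates with $|T_W|>\kappa$ are discarded.

The second half is used to compare the remaining candidates. We identify a function with its vector of values on this half. Write $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$, with norm $\|\cdot\|_n$ and distance $\operatorname{dist}_n$. Let
$$V(B,T)=\operatorname{span}\{1,\ \pi_m(B^\top x),\ x_j\,\partial_l\pi_m(B^\top x):\ l,m<Q,\ j\in T\cup\{0\}\}.$$
This space contains the linearizations of the class probabilities around $B$ in the rows $T\cup\{0\}$. Put $V_W=V(B_W,T_W)$ and $V_W^{-j}=V(B_W^{-j},T_W\setminus\{j\})$, where $B^{-j}$ is $B$ with row $j$ set to zero.

A *panel* $\mathcal P$ is a list of $Q-1$ candidates, with repetition allowed. Let $V_{\mathcal P}$ be the sum of their spaces $V_W$, and let $T_{\mathcal P}$ be the union of their sets $T_W$.

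For every panel $\mathcal P$, candidate $W$, index $j\in T_W$, and class $m<Q$, project $\pi_m(B_W^\top x)$ onto the orthogonal complement of $V_{\mathcal P}+V_W^{-j}$. The nonzero projections, scaled to have $\|\cdot\|_n=1$, form the test set $\mathcal Z$. For a subspace $V$, define
$$\mathcal D(W,V)=\lambda_W^{-1}\max\{|\langle\zeta,(z_W)_m\rangle_n|:\ \zeta\in\mathcal Z,\ \zeta\perp V,\ m<Q\},$$
where an empty maximum is zero. This measures the part of $z_W$ that $V$ fails to explain.

**Algorithm 1. Spanner screening**

- **Step 1.** Compute $(B_W,T_W)$ for every candidate by (2.2), and discard those with $|T_W|>\kappa$.
- **Step 2.** Call $W$ *admissible* if $\mathcal D(W,V_W)\le A_3$, for a tuning constant $A_3$.
- **Step 3.** Find a panel $\hat{\mathcal P}$ that minimizes $\max_{W\text{ admissible}}\mathcal D(W,V_{\mathcal P})$.
- **Step 4.** Return $\hat S=T_{\hat{\mathcal P}}$, or the empty set if no candidate is admissible.

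The output always satisfies $|\hat S|\le(Q-1)\kappa$. For fixed $Q$ and $D$, the algorithm uses $n^{O(1)}$ convex programs and orthogonal projections.

### 2.3 Class-specific selection

One candidate suffices when the classes are Gaussian and their separation is fixed. Suppose the weights, means, and covariances of the marginal law of $y$ lie in a known, fixed compact set $\Omega$. On $\Omega$, the weights are positive, the covariances are positive definite, and $\mu_{11}<\dots<\mu_{Q1}$.

Using the second half, choose the point of an $n^{-1/2}$-net of $\Omega$ whose characteristic function is closest to the empirical one in $L^2(e^{-\|t\|^2}dt)$. This gives $\hat\mu_m$, $\hat\Sigma_m$, and a matrix $\hat M$. Run (2.2) with $\hat W=J\hat M^+$, where $+$ denotes the pseudoinverse. Let $\hat B$ be $B_{\hat W}$ with its non-intercept entries of size at most $A_2\lambda_{\hat W}$ set to zero, and put $\hat s_m=\{j\ge1:\hat B_{jm}\ne0\}$.

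## 3. Theoretical properties

We use the following conditions, with a fixed constant $K\ge1$.

**(A1)** $p\ge n$, and every unit vector $v$ satisfies $E\exp\{(v^\top x)^2/K^2\}\le2$ and $E(v^\top x)^2\ge K^{-2}$.

**(A2)** $|S|\le\kappa$ and $\|B^*\|\le K$.

**(A3)** $E\operatorname{Var}(x_j\mid x_T)\ge K^{-2}$ whenever $j\ge1$, $j\notin T$, and $|T|\le Q\kappa$.

**(A4)** $P_m=\mathcal N(\mu_m,\Sigma_m)$ on $\mathbb R^d$, with $\|\mu_m\|\le K$ and the eigenvalues of $\Sigma_m$ in $[K^{-1},K]$. For some $\Delta\in(0,1]$ and all $m\neq l$,
$$\|\mu_m-\mu_l\|+\|\Sigma_m-\Sigma_l\|^{1/2}\ge\Delta .$$

Conditions (A1) and (A3) hold for centered Gaussian features whose covariance eigenvalues are bounded away from zero and infinity. They also hold for independent, standardized, uniformly sub-Gaussian features. They neither imply nor follow from the bounded-entry condition of Dong et al. (2023). Condition (A4) allows $\Delta\to0$.

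We keep $Q$ fixed and $\|B^*\|$ bounded. Dong et al. (2023) nominally allow $Q\to\infty$, but their conditions (C5) and (C6) already force both quantities to be bounded (Section S7). Below, $c$ and $C$ denote positive constants that depend only on $Q$, $D$, and $K$.

**Theorem 1** (Sure screening). *There are constants $A_1,A_2,A_3,A$, depending only on $Q$, $D$, and $K$, with the following property. For arbitrary class distributions, suppose that (A1)–(A3) hold and*
$$n\delta^2\ge A\kappa(\kappa+\log p),\qquad \beta_{\min}\ge\frac A\delta\sqrt{\frac{\log p}n}. \tag{3.1}$$
*Then Algorithm 1 returns at most $(Q-1)\kappa$ features, and*
$$\Pr(S\subset\hat S)\ge1-C/n .$$

The algorithm does not use $\delta$. To evaluate $\delta$ for Gaussian classes, set $\nu=2Q-2$ when the covariances are unrestricted, and $\nu=Q-1$ when they are equal.

**Proposition 1.** *Under (A4), $\delta\ge c\Delta^\nu$.*

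The proof is a quantitative form of the sign-change argument of Kalai, Moitra, and Valiant (2010), which Zhang and Zhang (2026) also used for over-fitted mixtures. Separation-dependent estimation rates for location-scale mixtures are studied in arXiv:2612.46005. Proposition 1 is a tool here, and we claim no priority for it.

**Theorem 2** (Optimal threshold). *Consider Gaussian classes with either covariance structure.*

*(i) There is a constant $A$ such that, under (A1)–(A4), Algorithm 1 satisfies $\Pr(S\subset\hat S)\ge1-C/n$ whenever*
$$n\Delta^{2\nu}\ge A\kappa(\kappa+\log p),\qquad \beta_{\min}\ge A\,\Delta^{-\nu}\sqrt{\log p/n}. \tag{3.2}$$

*(ii) Let $K\ge K_0$ and $\Delta\le\Delta_0$, where $K_0,\Delta_0>0$ depend only on $Q$. Fix any feature distribution satisfying (A1), and let $0<\beta\le\kappa^{-1/2}$. For every rule that retains at most $k$ features, with $1\le k\le p-\kappa$, there is a model satisfying (A2) and (A4), with $|S|=\kappa$ and $\beta_{\min}\ge\beta$, for which*
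$$\Pr(S\subset\hat S)\le\frac{Cn\Delta^{2\nu}\beta^2+\log2}{\log\{(p-\kappa+1)/k\}}.$$
*This holds even if the rule knows the class distributions and the feature distribution.*

Under the first inequality in (3.2), the threshold therefore has exact order $\Delta^{-\nu}\sqrt{\log p/n}$. At a small constant multiple of it, even a list of $\sqrt p$ features fails with probability at least $1/2$ for large $p$. Ignorance of the class distributions costs only a constant factor. Unequal covariances double the exponent of $\Delta$, and for $Q\ge3$ this remains true when the means alone are required to be $\Delta$-separated.

The next result shows that these conclusions cannot be reached through consistent estimation.

**Proposition 2.** *Let $Q=2$ and $d=\kappa=1$, and let the features be independent random signs. If $n\Delta^6\to0$, there are two sequences of models that satisfy (A1)–(A4), each with a common variance, whose data distributions merge in total variation, and in which $b_1^*=\log3$ and $b_1^*=\log(5/3)$, respectively.*

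For example, take $\Delta=n^{-1/4}$ and $\log p=n^{1/4}$. No estimator of $b_1^*$ is consistent under both sequences, yet Theorem 2(i) gives sure screening under both.

**Theorem 3** (Exact selection). *In the setting of Section 2.3, assume (A1) and (A2). Suppose that $n\ge A\kappa(\kappa+\log p)$ and that every nonzero non-intercept entry of $B^*$ has size at least $A\sqrt{\log p/n}$, where $A$ is a large constant depending also on $\Omega$. Then*
$$\Pr(\hat s_m=s_m^*\text{ for all }m)\to1,\qquad \|\hat B-B^*\|=O_p(\sqrt{\kappa/n}),$$
*and the means and covariances are estimated at rate $n^{-1/2}$.*

To compare with Dong et al. (2023), let $\log p=O(n^\tau)$ and $\kappa=O(n^{\tau_2})$, and let the minimum signal have order $n^{-\tau_1}$. They require $\tau_1+\tau_2<(1-\tau)/2$, and obtain sure screening with $\ell_1$ error $o_p(n^{-\tau_1})$. Theorem 3 requires only $\tau_1<(1-\tau)/2$ and $\tau_2<\min(1/2,1-\tau)$. It gives exact selection with $\ell_1$ error $O_p(\kappa/\sqrt n)$, which is $o_p(n^{-\tau_1})$ throughout their range.

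## 4. Conclusion

We have found the minimax order of the signal needed for sure screening in a Gaussian LCA, as a function of $n$, $p$, and the class separation. Screening remains possible after consistent estimation has failed.

Two limitations remain. The requirement $n\Delta^{2\nu}\gtrsim\kappa\log p$ is necessary, by Theorem 2(ii) with $\beta=\kappa^{-1/2}$, but we have not shown that $n\Delta^{2\nu}\gtrsim\kappa^2$ is. Also, the exponent in the cost of Algorithm 1 grows with $Q$ and $D$, so a practical version would need far fewer candidates.

## Supplementary Material

In Sections S1–S3, we assume (A1), (A2), and (3.1). The constants $A_1,A_2,A_3$, and finally $A$, are chosen sufficiently large in that order. We use that the derivatives of $\Lambda$ of orders one to three are bounded, and that $\nabla^2\Lambda$ is uniformly positive definite on bounded sets.

### S1. Bounds for the features

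**Lemma 1.** *With probability at least $1-C/n$, the following hold on each half of the sample.*

*(a) $\|v^\top x\|_n\le C(\|v\|+\|v\|_1/\sqrt\kappa)$ for all $v$.*

*(b) $n^{-1}\sum_i(v^\top x_i)^4\le C\|v\|^4$ for all $v$ supported on $\bar S$.*

*(c) Let $B$ have at most $\kappa+1$ nonzero rows and $\|B\|\le2K$. Let $U$ have rows $U_j$, with $\|U\|\le4K$ and $\sum_j\|U_j\|\le4\sqrt\kappa\|U\|$. Then, for a constant $c_0>0$ and every $W$,*
$$\langle\nabla L_W(B+U)-\nabla L_W(B),U\rangle\ge c_0\|U\|^2 .$$

*Proof.* (a) For $\kappa$-sparse $v$, apply Bernstein's inequality on a $1/2$-net for each support. The union bound is valid because $n\ge A\kappa\log p$. For general $v$, sort the coordinates by size and split them into blocks of length $\kappa$. The norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt\kappa$.

(b) Fix a unit vector $v$, and let $g\in\mathbb R^n$ be standard Gaussian. The even moments of $v^\top x$ are at most those of $Cg_1$. By expansion, the integer moments of $\sum_i(v^\top x_i)^4$ are at most those of $C^4\|g\|_4^4$. The function $\|g\|_4$ is 1-Lipschitz with mean at most $(3n)^{1/4}$. Gaussian concentration and Markov's inequality therefore give, for integers $t\ge1$,
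$$\Big\{\sum_i(v^\top x_i)^4\Big\}^{1/4}\le C(n^{1/4}+\sqrt t)$$
with probability at least $1-e^{-t}$. Take $t$ of order $\kappa+\log n\le C\sqrt n$, and use a $1/2$-net.

(c) We use the small-ball method (Koltchinskii and Mendelson, 2015). By the Paley–Zygmund inequality, there are constants $a,\rho>0$ with $\Pr(|v^\top x|\ge2a)\ge2\rho$ for all unit $v$. Let $\chi$ be a Lipschitz function with $1\{|t|\ge2a\}\le\chi(t)\le1\{|t|\ge a\}$.

Consider the unit vectors with $\|v\|_1\le4\sqrt{Q\kappa}$. By symmetrization and contraction, the largest deviation of $n^{-1}\sum_i\chi(v^\top x_i)$ from its mean has expectation at most $C\sqrt{\kappa\log p/n}$. By bounded differences, with probability at least $1-e^{-cn}$, each such $v$ has $|v^\top x_i|\ge a$ for at least $\rho n$ indices.

Apply this to the normalized longest column of $U$. By (a) and Markov's inequality, all but $\rho n/2$ indices satisfy $\|B^\top x_i\|+\|U^\top x_i\|\le C$. At least $\rho n/2$ indices thus contribute $c\|U\|^2/n$ or more to the inner product. The other contributions are nonnegative. ∎

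### S2. The fit for a nearly unbiased candidate

Call $W$ *calibrated* if
$$\|WM-J\|\le\sqrt{\log n/n},\qquad 1/2\le\|W\|\le2\sqrt Q/\delta .$$
Rounding $JM^+$ to the grid produces a calibrated candidate. Indeed, $\|JM^+\|\le\sqrt Q/\delta$, rounding changes $WM$ by at most $C/n$, and the lower bound on $\|W\|$ holds because the columns of $M$ have norm at most one.

For calibrated $W$, write $\lambda=\lambda_W$ and $\varepsilon=\|W\|\sqrt{(\kappa+\log n)/n}$. The definition and (3.1) give
$$\|E(z_W\mid x)-\pi^*\|\le2\lambda,\qquad \varepsilon^2\le\lambda\le C/\sqrt A,\qquad \beta_{\min}\ge A\lambda/(2\sqrt Q). \tag{S.1}$$

**Lemma 2.** *Let $W$ be a fixed calibrated matrix, and put $G=\nabla L_W(B^*)$. With probability at least $1-C/n$,*
$$T_W=S,\qquad \|B_W-B^*\|\le C\|G_{\bar S}\|\le C\varepsilon,\qquad \max_j\|(B_W-B^*)_j\|\le C\lambda .$$

*Proof.* Write $L=L_W$, and condition on features that satisfy Lemma 1. Let $U$ be determined by the features, with $\|U\|\le1$ and at most $\kappa+2$ nonzero rows. Lemma 1(a), calibration, and Hoeffding's inequality give
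$$|\langle U,G\rangle|\le C\|W\|\sqrt{(t+\log n)/n} \tag{S.2}$$
with probability at least $1-2e^{-t}$. A net argument then gives $\|G_{\bar S}\|\le C\varepsilon$.

*The oracle fit.* Let $B^o$ minimize $L$ over the matrices supported on the rows $\bar S$ with norm at most $2K$. Put $\Gamma=B^o-B^*$. Optimality and Lemma 1(c) give $c_0\|\Gamma\|^2\le-\langle G,\Gamma\rangle$, so $\|\Gamma\|\le C\|G_{\bar S}\|\le C\varepsilon$. The norm constraint is therefore inactive, and $\nabla_{\bar S}L(B^o)=0$.

Let $H=\nabla^2L(B^*)$, which depends only on the features. Taylor's theorem gives
$$\nabla L(B^o)=G+H\Gamma+R,\qquad R=\frac1n\sum_ix_ir_i^\top,\qquad\|r_i\|\le C\|\Gamma^\top x_i\|^2 .$$
By the Cauchy–Schwarz inequality and Lemma 1(a,b), $|\langle U,R\rangle|\le C\varepsilon^2$ for every $U$ as above. For $j\notin\bar S$, we have
$$\Gamma_{\bar S}=-H_{\bar S\bar S}^{-1}(G+R)_{\bar S},\qquad \nabla_jL(B^o)=(G+R)_j-H_{j\bar S}H_{\bar S\bar S}^{-1}(G+R)_{\bar S}.$$
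By Lemma 1(a,c), $H_{j\bar S}$ and $H_{\bar S\bar S}^{-1}$ have bounded operator norms. Each entry in this display is thus a bounded multiple of $\langle U,G+R\rangle$, for some $U$ as above. Using (S.2) with $t=3\log p$ and $\varepsilon^2\le\lambda$, we obtain
$$\max_j\|\Gamma_j\|\le C_0\lambda,\qquad\max_j\|\nabla_jL(B^o)\|\le C_0\lambda .$$

*The iteration.* Take $A_1\ge2C_0$ and $A_2\ge\max(C_0,2A_1/c_0)$. By (S.1), $\|b_j^o\|\ge2A_2\lambda$ for $j\in S$.

Suppose that $T=T^{(t-1)}$ has $k=|T\triangle S|\le\kappa$, as it does for $t=1$. Put $U=B^{(t)}-B^o$. The optimality of $B^{(t)}$ gives
$$\langle\nabla L(B^{(t)}),U\rangle\le A_1\lambda\sum_{j\ge1,\ j\notin T}(\|b_j^o\|-\|b_j^{(t)}\|).$$
Subtracting $\langle\nabla L(B^o),U\rangle$ yields
$$0\le\langle\nabla L(B^{(t)})-\nabla L(B^o),U\rangle\le A_1\lambda\Big(\sqrt k\,\|U\|-\frac12\sum_{j\notin\bar S\cup T}\|U_j\|\Big).$$
Since $|\bar S\cup T|\le2\kappa+1$, it follows that $\sum_j\|U_j\|\le4\sqrt\kappa\|U\|$. Lemma 1(c) then gives $\|U\|\le A_1\lambda\sqrt k/c_0$.

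Every $j\in T^{(t)}\triangle S$ has $\|U_j\|\ge A_2\lambda$, so $|T^{(t)}\triangle S|\le k/2$. After $\lfloor\log_2\kappa\rfloor+1$ iterations, the set equals $S$. The last iteration has $k=0$ and returns $B^o$. ∎

### S3. Proof of Theorem 1

Let $W^\circ$ be a calibrated candidate, with $\lambda$ and $\varepsilon$ as in Section S2. Condition on a first half for which Lemma 2 holds. Write $B=B_{W^\circ}$ and $\Gamma=B-B^*$. Then $T_{W^\circ}=S$, so $W^\circ$ is not discarded. We use Lemma 1 on the second half, together with the events in Steps 1 and 3 below. These three events hold jointly with probability at least $1-C/n$.

**Step 1: the calibrated candidate is admissible.** For every $W$ and $m$, there is $a_{W,m}\in\mathbb R^{Q-1}$ such that $E\{(z_W)_m\mid x\}$ equals $a_{W,m}^\top\pi^*$ plus a constant. Each test is orthogonal to the constants and does not depend on the responses in the second half. There are at most $n^C$ tests and candidates. Hoeffding's inequality therefore gives, with probability at least $1-1/n$,
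$$|\langle\zeta,(z_W)_m-a_{W,m}^\top\pi^*\rangle_n|\le C\lambda_W\quad\text{for all }\zeta,W,m. \tag{S.3}$$
Together with (S.1), this implies
$$|\langle\zeta,(z_{W^\circ})_m-\pi_m^*\rangle_n|\le C\lambda. \tag{S.4}$$
Taylor's theorem and Lemma 1(b) give $\operatorname{dist}_n(\pi_m^*,V_{W^\circ})\le C\varepsilon^2\le C\lambda$. Hence $W^\circ$ is admissible when $A_3$ is large.

**Step 2: some panel explains all admissible candidates.** Consider the finite set of vectors $a_{W,m}/\lambda_W$ with $W$ admissible. From this set, choose a basis of its span with maximal volume. By Cramer's rule, every vector in the set is a combination of the basis vectors with coefficients in $[-1,1]$.

The basis comes from at most $Q-1$ admissible candidates. Let $\mathcal P$ be a panel containing them, and let $\zeta\perp V_{\mathcal P}$ be a test. By admissibility and (S.3), each basis vector $a$ has $|\langle\zeta,a^\top\pi^*\rangle_n|\le A_3+C$. A second use of (S.3) shows that every admissible $W$ satisfies
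$$\mathcal D(W,V_{\mathcal P})\le(Q-1)(A_3+C)+C .$$
The minimizing panel $\hat{\mathcal P}$ obeys the same bound. Applying it to $W^\circ$ and using (S.4), we get a constant $C_1$, independent of $A$, such that
$$|\langle\zeta,\pi_m^*\rangle_n|\le C_1\lambda\quad\text{for all }m<Q\text{ and all tests }\zeta\perp V_{\hat{\mathcal P}}. \tag{S.5}$$

**Step 3: a missed feature leaves a residual.** Fix a panel $\mathcal P$ and $j\in S\setminus T_{\mathcal P}$. Let $b\neq0$ be row $j$ of $B$, and put $V=V_{\mathcal P}+V_{W^\circ}^{-j}$. We claim that, with probability at least $1-Ce^{-cn}$,
$$\max_{m<Q}\operatorname{dist}_n(\pi_m(B^\top x),V)\ge c\|b\|. \tag{S.6}$$

Let $T=(T_{\mathcal P}\cup S)\setminus\{j\}$, so that $|T|\le Q\kappa$. The space $V$ is determined by $X_T=(x_{iT})_i$, and $\dim V\le C\kappa$. Put $u=b/\|b\|$ and $f(x)=u^\top\pi(B^\top x)$. It suffices to bound $\operatorname{dist}_n(f,V)$ from below.

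Form $x_i'$ by replacing $x_{ij}$ with a conditionally independent copy given $x_{iT}$, and set $g_i=f(x_i)-f(x_i')$. Jensen's inequality and the triangle inequality give
$$\Pr\{\operatorname{dist}_n(f,V)\le t\}^2\le\Pr\{\operatorname{dist}_n(g,V)\le2t\}. \tag{S.7}$$

By (A1), (A3), and the Paley–Zygmund inequality, $|x_{ij}-x_{ij}'|\ge1/K$ with probability at least some $c_1>0$. By Markov's inequality, $\|B^\top x_i\|+\|B^\top x_i'\|\le C$ outside an event of probability $c_1/2$. Since $\partial f/\partial x_j=\|b\|\,u^\top\nabla^2\Lambda\,u$, these two bounds together imply $|g_i|\ge c_2\|b\|$. Thus $I=\{i:|g_i|\ge c_2\|b\|\}$ has at least $c_1n/4$ elements, with probability at least $1-e^{-cn}$.

Given $X_T$ and all the $|g_i|$, the signs $s=(\operatorname{sign}g_i)_{i\in I}$ are independent and uniform. Let $V'=\{(v_i/|g_i|)_{i\in I}:v\in V\}$, and let $\Pi$ be the projection onto its orthogonal complement. Then
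$$\operatorname{dist}_n(g,V)^2\ge c_2^2\|b\|^2\,\|\Pi s\|^2/n .$$
The rank $r$ of $\Pi$ is at least $|I|-C\kappa\ge c_1n/8$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\Pr(\|\Pi s\|^2\le r/2)\le2e^{-cr}$. With (S.7), this proves (S.6). By a union bound, (S.6) holds for all pairs $(\mathcal P,j)$ with probability at least $1-C/n$.

**Step 4: conclusion.** Suppose that $j\in S\setminus\hat S$, and apply Step 3 with $\mathcal P=\hat{\mathcal P}$. By the construction of $\mathcal Z$, there are a class $m$ and a test $\zeta\perp V$ with $\langle\zeta,\pi_m(B^\top x)\rangle_n\ge c\|b\|$. Taylor's theorem gives
$$\pi_m^*-\pi_m(B^\top x)=-\nabla\pi_m\big((B^{-j})^\top x\big)^\top(\Gamma^{-j})^\top x+O\big(\|\Gamma^\top x\|^2+\|b\|\,|x_j|\,\|\Gamma^\top x\|+|x_j|\,\|\Gamma_j\|\big).$$
The first term on the right lies in $V_{W^\circ}^{-j}\subset V$. By Lemmas 1(b) and 2, the remainder has $\|\cdot\|_n$ norm at most $C(\varepsilon^2+\varepsilon\|b\|+\lambda)$. Hence, by (S.5),
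$$C_1\lambda\ge\langle\zeta,\pi_m^*\rangle_n\ge(c-C\varepsilon)\|b\|-C\lambda .$$
For large $A$, we have $C\varepsilon\le c/2$. Then $\|b_j^*\|\le\|b\|+C\lambda\le C_2\lambda$, with $C_2$ independent of $A$. This contradicts (S.1). ∎

### S4. Proof of Proposition 1

Put $N=2Q-2$. Let $\mathcal F_R$ consist of the functions
$$F(t)=\sum_{m=1}^Q\alpha_m\exp(a_mt+v_mt^2/2)=\sum_{l\ge0}F_lt^l,$$
with real parameters and $|a_m|,|v_m|\le R$. We call the pairs $(a_m,v_m)$ *nodes*, and measure their distance by the metric $|a-a'|+|v-v'|^{1/2}$. Define
$$[F]_r=\max_{l\le N}r^{-l}|F_l|,\qquad[F]=[F]_1 .$$
Constants in this section may also depend on $R$.

**Step 1: the first $N+1$ coefficients control $F$.** We show that
$$|F(t)|\le C[F]\,e^{C|t|^2}\qquad(t\in\mathbb C,\ F\in\mathcal F_R). \tag{S.8}$$
We begin with a division argument of the kind used by Françoise and Yomdin (1997). Each $F_l$ is a polynomial with nonnegative coefficients in $\xi=(\alpha,a,v)$. Let $g_1,\dots,g_s$ be a monic lexicographic Gröbner basis of the ideal generated by all the $F_l$.

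For a vector $\rho$ of positive radii, define the norm $|\sum_\gamma p_\gamma\xi^\gamma|_\rho=\sum_\gamma|p_\gamma|\rho^\gamma$. Choose $\rho_1\gg\dots\gg\rho_{3Q}\gg\max(1,R)$, so that the nonleading part of each $g_k$ has at most half the norm of its leading monomial. Each step of the division algorithm then lowers the norm of the dividend by at least half the norm of the term removed. Consequently,
$$F_l=\sum_kq_{lk}g_k,\qquad\sum_k|q_{lk}|_\rho\le2|F_l|_\rho=2F_l(\rho).$$
For some fixed $N'\ge N$, each $g_k$ is a polynomial combination of $F_0,\dots,F_{N'}$. Thus $|F_l|\le CF_l(\rho)\max_{k\le N'}|F_k|$ when all $|\alpha_m|\le1$, and by homogeneity for all $\alpha$. Summing over $l$ gives (S.8) with $\max_{k\le N'}|F_k|$ in place of $[F]$.

It remains to show that $\max_{k\le N'}|F_k|\le C[F]$. Otherwise, some sequence in $\mathcal F_R$ has $\max_{k\le N'}|F_k|=1$ and $[F]\to0$. By Montel's theorem, a subsequence converges to a nonzero entire function $F^\infty$, with $[F^\infty]=0$ and $|F^\infty(t)|\le Ce^{C|t|^2}$.

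For a large constant $C'$, let $f$ be the inverse Fourier transform of $F^\infty(it)e^{-C't^2}$. It is a nonzero real Schwartz function whose moments of orders $0,\dots,N$ vanish. By dominated convergence, it is a pointwise limit of linear combinations of $Q$ Gaussian densities.

A nonzero linear combination of $Q$ univariate Gaussian densities with distinct variances has at most $2Q-2$ zeros (Kalai, Moitra, and Valiant, 2010, Proposition 7). A bound on the number of sign changes is preserved under pointwise limits. It therefore extends to equal variances, and then to $f$. Hence $qf\ge0$ for some nonzero polynomial $q$ of degree at most $N$. But $\int qf=0$, which forces $f=0$. This contradiction proves (S.8).

Now suppose that $|a_m|\le r$ and $|v_m|\le r^2$ for all $m$, with $r\le1$. Applying (S.8) and Cauchy's estimate to $F(t/r)$ gives
$$|F_l|\le C_l\,r^l[F]_r\le C_l\,r^{l-N}[F]. \tag{S.9}$$

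**Step 2: separated groups cannot cancel.** Split the terms of $F\in\mathcal F_R$ as $F=F^{(1)}+F^{(2)}$, where nodes in different parts are at distance at least one. We claim that $[F^{(1)}]\le C[F]$.

Otherwise, take a sequence with $[F^{(1)}]=1$ and $[F]\to0$, along which the split is fixed and the nodes converge. Group the nodes by their limits to write $F=\sum_ie^{\psi_i}G_i$. The $\psi_i$ are distinct, fixed real polynomials with $\psi_i(0)=0$, and the nodes of each $G_i$ tend to zero. Each group lies within one of the two parts, so $\omega=\max_i[G_i]$ is bounded away from zero.

By (S.9), along a subsequence, the functions $G_i/\omega$ converge coefficientwise to polynomials $q_i$, not all zero. By (S.8), every coefficient of $F/\omega$ tends to zero. Hence $\sum_iq_ie^{\psi_i}=0$. This is impossible, because one nonzero term dominates as $t\to+\infty$.

**Step 3: passing through the scales.** Suppose that the nodes are pairwise at distance at least $\Delta$. We show that
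$$|\alpha_m|\le C\Delta^{-N}[F]. \tag{S.10}$$
As in Heinrich and Kahn (2018), we group the nodes by scale. First move node $m$ to the origin by dividing by its exponential. This changes $[F]$ by a bounded factor.

Join two nodes when their distance is at most $r$. As $r$ grows, the component containing node $m$ passes through sets $\{m\}=I_0\subset\dots\subset I_s=\{1,\dots,Q\}$. The changes occur at radii $\Delta\le r_1<\dots<r_s\le C$. The nodes of $I_k$ lie within $Qr_k$ of the origin, and those of $I_{k-1}$ are at distance at least $r_k$ from all the others.

Let $F^{[k]}$ be the sum of the terms in $I_k$. Step 2, rescaled by $r_k$, gives $[F^{[k-1]}]_{r_k}\le C[F^{[k]}]_{r_k}$. Also, $[G]_r\le(r'/r)^N[G]_{r'}$ for any $G$ and $r\le r'$. Alternating these bounds yields
$$|\alpha_m|=[F^{[0]}]_{r_1}\le C(r_s/r_1)^N[F]_{r_s}\le Cr_1^{-N}[F],$$
which proves (S.10).

If all the $v_k$ are equal, remove their common factor, so that $l!\,F_l=\sum_k\alpha_ka_k^l$. Expanding the polynomial $\prod_{k\ne m}(a-a_k)$ then gives the stronger bound $|\alpha_m|\Delta^{Q-1}\le C[F]$.

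**Step 4: reduction to one dimension.** We have $e^{-\|y\|^2/2}P_m(dy)=w_m\,\mathcal N(\mu_m',\Sigma_m')(dy)$, where
$$w_m\ge c,\qquad\mu_m'=(I+\Sigma_m)^{-1}\mu_m,\qquad\Sigma_m'=(I+\Sigma_m^{-1})^{-1}.$$
This change of parameters has a Lipschitz inverse on the set in (A4). The new Gaussians are therefore $c\Delta$-separated, and equal covariances remain equal.

Consider the nonzero forms $u^\top(\mu_m'-\mu_l')$ and $u^\top(\Sigma_m'-\Sigma_l')u$, each divided by the norm of its vector or matrix. Their product is a nonzero homogeneous polynomial in $u$. By compactness, its largest absolute value on the unit sphere is at least $c$. Each factor has size at most one, so every factor has size at least $c$ at a maximizing $u$. For this $u$, the function
$$F(t)=\sum_m\alpha_m\int e^{tu^\top y-\|y\|^2/2}\,P_m(dy)$$
has coefficients $\alpha_mw_m$ and bounded, $c\Delta$-separated nodes. The definition of $h$ gives $[F]\le C\|M\alpha\|$. Step 3 now gives $\|\alpha\|\le C\Delta^{-\nu}\|M\alpha\|$. ∎

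### S5. Proofs of Theorem 2 and Proposition 2

Part (i) of Theorem 2 follows from Theorem 1 and Proposition 1. The lower bounds use moment matching, as in Wu and Yang (2020).

Fix a finite sum $F(t)=\sum_m\alpha_m\exp(a_mt+v_mt^2/2)$ that is $O(t^r)$ at zero. Let $\phi_m$ be the density of $\mathcal N(\Delta a_m,1+\Delta^2v_m)$. For small $\Delta$,
$$\int\frac{(\sum_m\alpha_m\phi_m)^2}{\min_m\phi_m}\,dy\le C\Delta^{2r}. \tag{S.11}$$
To see this, note that $\sum_m\alpha_m\phi_m$ has Fourier transform $e^{-t^2/2}F(i\Delta t)$. Its derivatives in $\Delta$ of order less than $r$ therefore vanish at $\Delta=0$. Taylor's theorem bounds its size by $C\Delta^re^{-0.4y^2}$, whereas $\min_m\phi_m\ge ce^{-0.6y^2}$.

*Proof of Theorem 2(ii).* We first choose $Q$ distinct nodes and nonzero coefficients with $F(t)=O(t^\nu)$.

- For a common covariance, take $F(t)=(e^t-1)^{Q-1}$.
- For unrestricted covariances, take $F(t)=\sum_{m<Q}\alpha_me^{a_mt}-e^{t^2/2}$. Here $(a_m,\alpha_m)_{m<Q}$ is the $(Q-1)$-point Gauss quadrature rule for $\mathcal N(0,1)$, which is exact to degree $2Q-3$.

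Rescale $t$ so that the nodes are at distance at least one. Rescale $F$ so that $\alpha_Q<0$ and the positive coefficients sum to one. Since $F(0)=0$, the negative coefficients then sum to $-1$. Let $P_m$ have density $\phi_m$, with independent standard normal coordinates appended if $d>1$.

Set $B^*_{0m}=\log|\alpha_m/\alpha_Q|$, and set $B^*_{jm}=\beta\,1\{\alpha_m>0\}$ for $j\in S$. Conditions (A2) and (A4) hold when $K\ge K_0$ and $\Delta\le\Delta_0$. Let $f_\pm=\sum_{\pm\alpha_m>0}|\alpha_m|\phi_m$, and let $\sigma$ be the logistic function. The conditional density of the first response coordinate is
$$\sigma(\eta)f_++\{1-\sigma(\eta)\}f_-,\qquad\eta=\beta\sum_{j\in S}x_j .$$

Draw $j$ uniformly from $\{\kappa,\dots,p\}$, and let $S=\{1,\dots,\kappa-1,j\}$. Compare this with the experiment in which $j$ is drawn in the same way but $S=\{1,\dots,\kappa-1\}$. Bound the conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and apply (S.11). The divergence between the two experiments is at most $Cn\beta^2\Delta^{2\nu}$.

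In the second experiment, $j$ is independent of the data, so $j\in\hat S$ with probability at most $k/(p-\kappa+1)$. By the data-processing inequality, the first experiment satisfies
$$\Pr(j\in\hat S)\,\log\frac{p-\kappa+1}k\le Cn\beta^2\Delta^{2\nu}+\log2 .$$
Some value of $j$ has success probability no larger than the average. ∎

*Separated means.* For $Q\ge3$, the second construction can be given distinct $a_m$, so that after rescaling the means alone are $\Delta$-separated. For odd $Q$, no quadrature point is zero, and there is nothing to prove.

For even $Q\ge4$, let $a_1=0$ and $a_2\ne0$ be quadrature points, and give the second a small variance $v_2=s$. The moment equations of degrees $0,\dots,2Q-3$ have a nonsingular Jacobian in $(a_m,\alpha_m)_{m<Q}$, by Hermite interpolation. They therefore have a solution that is smooth in $s$. Let $\ell$ be the Lagrange polynomial of the point $a_1$. Differentiating the equation for the polynomial $z\ell(z)^2$ at $s=0$ gives
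$$\alpha_1\,a_1'(0)=-\alpha_2\,a_2\,\ell'(a_2)^2\ne0 .$$
Thus $a_1$ moves away from $a_Q=0$, as required.

*Proof of Proposition 2.* Take zero intercepts and $S=\{1\}$. The first model has classes $\mathcal N(\mp\Delta,1+3\Delta^2)$ and $b_1^*=\log3$. The second has classes $\mathcal N(\mp2\Delta,1)$ and $b_1^*=\log(5/3)$. In both,
$$E(y\mid x)=-\Delta x_1/2,\qquad E(y^2\mid x)=1+4\Delta^2 .$$
For each value of $x_1$, (S.11) applies to the difference of the two conditional densities with $r=3$. The total divergence is at most $Cn\Delta^6\to0$, and Pinsker's inequality completes the proof. ∎

### S6. Proof of Theorem 3

Characteristic functions of distinct Gaussians are linearly independent over the polynomials. This follows by restricting the corresponding moment generating functions to generic lines and comparing growth rates. The map from $\Omega$ to the mixture characteristic function is therefore injective, with injective derivative. By compactness, its inverse is Lipschitz.

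The empirical characteristic function has error $O_p(n^{-1/2})$ in $L^2(e^{-\|t\|^2}dt)$. Hence $\hat\mu_m$, $\hat\Sigma_m$, and $\hat M$ have errors of the same order. On $\Omega$, Proposition 1 bounds $\delta$ away from zero. Thus (3.1) holds, $\|\hat WM-J\|=O_p(n^{-1/2})$, and $\hat W$ is calibrated with probability tending to one.

Since $\hat W$ is independent of the first half, we may apply Lemma 2, which does not use (A3). Every entry of $B_{\hat W}-B^*$ has size at most $C_0\lambda_{\hat W}\le A_2\lambda_{\hat W}$. For large $A$, thresholding therefore removes exactly the non-intercept entries that are zero in $B^*$.

Finally, the conditionally centered part of $G_{\bar S}$ has second moment $O(\kappa/n)$. By Lemma 1(a), its bias has norm at most $C\|\hat WM-J\|$. Lemma 2 gives $\|\hat B-B^*\|\le C\|G_{\bar S}\|=O_p(\sqrt{\kappa/n})$. ∎

### S7. Two consequences of the earlier conditions

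We use the notation of Dong et al. (2023). Their condition (C5) requires the log-likelihood to lie at least $c_1n\|\Theta-\Theta^*\|^2$ below its tangent at $\Theta^*$, in directions that involve only the active coefficients and the class parameters. The EM surrogate minorizes the log-likelihood and is tangent to it at $\Theta^*$. It therefore satisfies the same inequality.

Perturbing $\mu_m$ alone and using (C6) gives $2c_1n\le c_\Sigma\sum_i\delta_{im}$, where the $\delta_{im}$ are the posterior class probabilities. Summing over $m$ gives $Q\le c_\Sigma/(2c_1)$. Perturbing $\beta$ in the direction $\beta^*$ gives
$$2c_1\|\beta^*\|^2\le\frac1n\sum_i\sum_m\pi_{im}\log^2\pi_{im}\le Q .$$
Both $Q$ and $\|\beta^*\|$ are thus bounded.
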